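# StepGuard: Provably Limiting Each Poisoned Example to One Label in Multi-label Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-class prediction is either right or wrong, but a multi-label prediction could fail one label at a time. PoisoningGuard, a provable defense against data poisoning for multi-label classification, does not guarantee this: one additional poisoned example can replace all $k$ of its predicted labels. We ask whether such a collapse can be avoided by a deterministic ensemble that still follows the votes of its base classifiers. We propose StepGuard, a partition ensemble in which one added or deleted example changes at most *one* predicted label, for every dataset and every testing input. It also keeps the certificate of PoisoningGuard, up to a number of votes that does not grow with the ensemble. We then show that neither label counting nor bagging can achieve this. When base classifiers predict $k$ labels, every rule that follows the votes and sees only the label counts can lose more than $k/2$ labels at once, and the constant $1/2$ is sharp. With at least $k^2$ classes, every bagging ensemble that follows the votes can lose all $k$ labels. Finally, we prove that symmetric rules must pay for the one-label guarantee with a deviation from the vote counts. The bound is tight up to a constant factor when base classifiers predict two labels and $k$ is half the number of classes.

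## 1 Introduction

In a *data-poisoning attack*, an attacker edits a training dataset to change the predictions of a classifier. Bagging (Jia et al., 2021) and Deep Partition Aggregation (DPA) (Levine & Feizi, 2021) provably resist such attacks by voting among many base classifiers. PoisoningGuard (Anonymous) extends both to *multi-label classification* with $C$ labels. Each of $N$ base classifiers votes for $k_b$ labels, and the ensemble predicts the $k$ labels with the most votes. Its *certified intersection size* bounds from below the number of ground-truth labels that are still predicted after $T$ edits.

Existing certificates rest on vote margins, and they give nothing once the margins are spent. Suppose $k_b=k$, a majority of the base classifiers predict the ground-truth set, and the others predict a disjoint set. The poisoned example that overturns the majority takes the intersection size from $k$ to $0$. No better analysis can help, because the prediction itself collapses. The PoisoningGuard experiments report a related tension: a larger $k_b$ improves clean performance but makes the certified curves fall faster.

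Letting each base classifier cast only one of its votes prevents the collapse, but it sacrifices most of the robustness. Even if all base classifiers agree, some true label then has at most $N/k$ votes. About $N/(2k)$ poisoned examples remove it, where $N/2$ were needed before. Can an ensemble keep the margins of all $k_b$ votes and still lose only one label per poisoned example?

**Our contribution.** We show that it can, provided it records which labels were predicted *together*. StepGuard groups the base classifiers that predict the same set. Within each group, it deals their votes to the labels of that set in turn, one vote per classifier.

The construction is elementary, and most of our work goes into proving that its ingredients are needed. One might hope to spread out the changes by giving different labels different thresholds. A fixed-point argument shows that this fails, along with every other way of processing the vote counts. Our contributions are as follows:

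- We give a deterministic ensemble whose certified intersection size drops by at most one per added or deleted example. It obeys the PoisoningGuard certificate up to an additive term (Theorem 1).
- We prove that rules based on label counts can lose more than $k_b/2$ labels at once, which is asymptotically sharp (Theorem 2).
- We prove that bagging collapses even when it uses the full distribution of predicted sets (Theorem 3).
- We prove lower bounds on the additive term, and determine its order for $k_b=2$ (Theorem 4).

## 2 Background and Related Work

**Existing provable defenses.** Bagging and DPA have been strengthened by overlapping partitions (Wang et al., 2022), run-off elections (Rezaei et al., 2023), collective certification (Chen et al., 2022), and white-box information (Mohgaonkar et al., 2026). These methods certify a given instance from its margins. We instead bound the change in the predicted set on *every* instance.

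**Robustness of committee elections.** Top-$k$ voting is the approval voting rule of social choice. Bredereck et al. (2017) ask how many committee members a small change to one vote can replace. Faliszewski et al. (2026) show that approval voting replaces at most one member when a *single approval* is added, removed or moved. The last step in the proof of our jump bound is essentially their argument. A poisoned example, however, rewrites a whole ballot. Kehne et al. (2025) handle whole ballots with randomized rules, and Anari et al. (2026) study randomized rounding to $k$-sets with small expected change. We know of no earlier deterministic counterpart.

**Rounding and topology.** Dealing tokens in cyclic order is the rotor-router mechanism (Holroyd et al., 2008). Sperner-type limits on deterministic rounding are developed by Vander Woude et al. (2023), who count the distinct outputs near a point. We need the distance between two outputs. The sharpness part of Theorem 2 adapts an argument of Bendersky & Grbić (2023) for Vietoris–Rips complexes of hypercubes.

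## 3 Our Design

### 3.1 Problem Formulation

**Data poisoning attacks.** We use the setting of PoisoningGuard. A hash function splits the training dataset into $N$ parts, and an arbitrary deterministic algorithm trains one base classifier on each part. An attack with $T$ edits affects at most $\tilde T$ base classifiers. Here $\tilde T=T$ for additions or deletions, and $\tilde T=2T$ for modifications. For a testing input $\mathbf x$ with ground-truth set $L(\mathbf x)$, let $R(\mathbf x;T)$ be the smallest number of labels of $L(\mathbf x)$ predicted after at most $T$ edits.

**Aggregation rules.** A *ballot* is a $k_b$-subset of $[C]$. A *profile* $P$ lists the $N$ ballots cast for $\mathbf x$. The *label frequency* $n_l$ is the number of ballots containing $l$. A *rule* $F$ maps profiles to $k$-subsets of $[C]$. It is *symmetric* if it ignores the order of the ballots. It is a *frequency rule* if it depends only on $\mathbf n=(n_1,\dots,n_C)$.

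**Jump and slack.** The *jump* of $F$ is the maximum of $|F(P)\setminus F(P')|$ over profiles that differ in one ballot. Since the training algorithm is arbitrary, one poisoned example can turn a ballot into any other. Every non-constant rule has jump at least $1$.

We call $F$ *anchored* if, for every profile and every base classifier, some fixed $k-1$ labels are predicted whatever that classifier outputs. An anchored rule has jump at most $1$.

To say that a rule follows the votes, we say it has *slack* at most $D$, for an integer $D\ge0$, if on every profile

$$n_v-n_u\le D\qquad\text{for all }u\in F(P),\ v\notin F(P). \tag{1}$$

The partition version of PoisoningGuard, PG-DPA, has slack $0$.

### 3.2 Dealing the Votes of DPA in Turn

**Building an ensemble classifier.** Fix a way of partitioning each possible ballot into at most $s$ *pieces*, each with at most $t$ labels. Our default is $s=1$ and $t=k_b$, so that each ballot is a single piece.

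Let $h_B$ be the number of ballots that have $B$ as a piece. For $l\in B$, let $i_B(l)\in\{0,\dots,t-1\}$ be the number of labels in $B$ smaller than $l$. The *score* of $l$ is

$$z_l=\sum_{B\ni l}\max\left(0,\left\lfloor\frac{h_B-i_B(l)}{t}\right\rfloor\right). \tag{2}$$

StepGuard predicts the $k$ labels with the largest scores, breaking ties by label index. The scores take one pass over the ballots with a hash table.

**Deriving the certified intersection size.** The labels of a piece have different offsets modulo $t$. One more copy of the piece therefore raises at most one score, which bounds the jump.

Rounding down makes the error one-sided. An attacker cannot inflate a false label by inventing new pieces, and a true label is charged only for the pieces of the clean profile. Let $d_l$ be the number of distinct pieces containing $l$ that occur in the clean profile, and put $\hat n_l=n_l-2(t-1)d_l$.

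**Theorem 1** (Certified Intersection Size). *For every training dataset and every testing input, StepGuard satisfies the following.*

*(a) Its jump is at most $s$, and it is anchored when $s=1$. For all $0\le T'\le T$,*

$$R(\mathbf x;T)\ \ge\ R(\mathbf x;T')-s(\tilde T-\tilde T'). \tag{3}$$

*(b) If $u$ is predicted and $v$ is not, then $n_v-n_u\le2(t-1)d_v$. In particular, the default rule has slack at most $2(k_b-1)\binom{C-1}{k_b-1}$, whatever $N$ is.*

*(c) Order $L(\mathbf x)=\{l_1,\dots,l_M\}$ by decreasing $\hat n_l$, and order the other labels $v_1,v_2,\dots$ by decreasing $n_v$. Let $1\le r\le\min(M,k)$ with $k-r+1\le C-M$. Then $R(\mathbf x;T)\ge r$ whenever*

$$\max_{1\le j\le M-r+1}\frac1j\Big(\sum_{i=r}^{r+j-1}\hat n_{l_i}-\min(j,k_b)\tilde T\Big)>\min_{1\le j\le k-r+1}\frac1j\Big(\sum_{i=k-r+2-j}^{k-r+1}n_{v_i}+\min(j,k_b)\tilde T\Big). \tag{4}$$

*Proof.* See Appendix A. $\square$

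Condition (4) is the PG-DPA certificate with each ground-truth frequency lowered by $2(t-1)d_l$. For $t=1$ and $s=k_b$, StepGuard is exactly PG-DPA.

Inequality (3) needs no margin. With $s=1$, it gives $R(\mathbf x;T)\ge R(\mathbf x;0)-T$ against additions and deletions on every input. It also extends whatever (4) certifies: after the margins are spent, each further label costs the attacker another example.

## 4 Evaluation

### 4.1 Setup

Our evaluation is a worst-case analysis, and we report no experiments. We compare StepGuard with all frequency rules, all bagging rules, and all symmetric rules with the same guarantee. Throughout this section, $1\le k_b\le k\le C-k_b$. We write $c_C$ for a sufficiently large constant that depends only on $C$.

### 4.2 Results

**Comparing StepGuard with frequency rules.** Let $2k_b$ labels compete for $k_b$ places. By Brouwer's theorem, some unit cube of frequency vectors carries a distribution under which each of these labels is predicted with probability $1/2$. Two points of this cube must then have distant predictions, although a single ballot can move the frequencies from one to the other.

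**Theorem 2** (Frequency Rules). *(a) If $N\ge66(D+4)k/k_b$, every frequency rule with slack at most $D$ has jump greater than $k_b/2$.*

*(b) For every $N$, some frequency rule has slack at most $c_C$ and jump at most $k(1-k/C)+\sqrt{(k/2)\ln(4C)}$.*

*Proof.* See Appendix C. $\square$

Part (a) holds even when the slack is linear in $N$. For $k_b=k$ and $C=2k$, the two parts show that the best jump of a frequency rule with bounded slack is $(1/2+o(1))k$. StepGuard has jump $1$ with bounded slack.

**Comparing StepGuard with bagging.** Bagging trains a base classifier on each of the $N=n^m$ lists of $m$ examples drawn from a dataset of size $n$. A *bagging rule* is any function of the resulting distribution of ballots, that is, any symmetric rule on these $N$ ballots. Such a rule sees which labels occur together. However, one example now controls many ballots.

**Theorem 3** (Bagging). *Suppose a bagging rule has slack at most $D$, where $n^m\ge c_C(D+1)$ and $n^m-(n-1)^m\ge C/2$. Then there are a training algorithm, a dataset and a testing input such that, under modification attacks,*

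$$R(\mathbf x;0)=k\qquad\text{and}\qquad R(\mathbf x;1)<k^2/C.$$

*In particular, one modified example removes all $k$ labels when $C\ge k^2$.*

*Proof.* See Appendix D. $\square$

Under the same attack, StepGuard loses at most two labels. The two versions of PoisoningGuard perform comparably in its experiments, but only the partition version can be repaired by changing the rule.

**Impact of $C$.** The slack of StepGuard grows with the number of labels. To show that some growth is necessary, we prove that every symmetric rule with jump $1$ behaves somewhere like StepGuard. On a certain set of profiles, exchanging ballots corresponds isometrically to exchanging labels. We then choose ballots for which this correspondence must disagree with the frequencies.

**Theorem 4** (Necessary Slack). *Let $k_b\ge2$ and $N\ge c_C$, and let $F$ be a symmetric rule with slack at most $D$.*

*(a) If $F$ has jump at most $1$, then $D\ge\min(k,C-k)-3$.*

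*(b) If $F$ is anchored and $k<C-k_b$, then $D\ge(C-k_b-25)/8$.*

*Proof.* See Appendix E. $\square$

For $k_b=2$, StepGuard has slack at most $2(C-1)$. The optimal slack of symmetric rules is therefore $\Theta(C)$ in two cases: for anchored rules with any $2\le k\le C-3$, and for rules with jump $1$ when $\min(k,C-k)=\Omega(C)$.

**Impact of $t$.** Smaller pieces give less slack and a larger jump. Cutting each sorted ballot into runs of $t$ labels gives jump at most $\lceil k_b/t\rceil$ and slack at most $2(t-1)C^{t-1}$. Cutting $[C]$ into fixed blocks of $t$ labels gives jump at most $\lceil C/t\rceil$ and slack at most $(t-1)2^t$. For $C=2k=2k_b$, a slack polynomial in $k$ thus already gives jump $O(k/\log k)$.

## 5 Conclusion

A partition ensemble can follow the votes of multi-label base classifiers and still lose at most one label per added or deleted example. Label counting and bagging cannot. StepGuard does not dominate PG-DPA on every input, since it may reorder labels whose frequencies are close. Its worst-case slack also exceeds practical ensemble sizes when $k_b\ge3$, so condition (4) is useful when the base classifiers produce few distinct pieces. For $k_b\ge3$, we leave open the optimal slack of symmetric anchored rules. For fixed $k_b$, it lies between $\Omega(C)$ and $O(C^{k_b-1})$.

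## A Proof of Theorem 1

**Bounding the jump.** When $h_B$ increases by one, no term of (2) decreases. The term of $l\in B$ increases only if the new value of $h_B$ is congruent to $i_B(l)$ modulo $t$. This holds for at most one $l\in B$. Hence adding a ballot raises at most $s$ scores and lowers none.

The jump is at most $k$, so assume $s<k$. Remove one ballot from a profile and rank the labels by the scores of the remaining $N-1$ ballots, breaking ties by index. When any ballot is put back, a label can be overtaken only by labels whose scores rose. The first $k-s$ labels therefore stay among the first $k$, whichever ballot is put back. So the jump is at most $s$, and the rule is anchored for $s=1$.

A dataset reachable with $T$ edits is within $T-T'$ edits of one reachable with $T'$ edits. The two profiles differ in at most $\tilde T-\tilde T'$ ballots, which gives (3).

**Bounding the slack.** For integers $h\ge0$ and $0\le i<t$,

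$$h-2(t-1)\le t\max\big(0,\lfloor(h-i)/t\rfloor\big)\le h. \tag{5}$$

Since $n_l=\sum_{B\ni l}h_B$, summing (5) over the pieces that occur gives $\hat n_l\le tz_l\le n_l$. If $u$ is predicted and $v$ is not, then $\hat n_v\le tz_v\le tz_u\le n_u$. This proves (b).

**Deriving the certificate.** Let primes denote values after an attack that replaces at most $\tilde T$ ballots. Let $\delta_l$ count the removed ballots containing $l$, and let $\eta_l$ count the inserted ones. The upper bound in (5) gives

$$tz'_l\le n_l+\eta_l.$$

For a lower bound, keep only the $d_l$ pieces containing $l$ that occur in the clean profile. The other terms of (2) are non-negative. The kept pieces still have total multiplicity at least $n_l-\delta_l$, so

$$tz'_l\ge\hat n_l-\delta_l.$$

Over any $j$ labels, each of $\sum\delta_l$ and $\sum\eta_l$ is at most $\min(j,k_b)\tilde T$.

The rest follows the averaging argument of PoisoningGuard. Suppose fewer than $r$ ground-truth labels are predicted. Then some set $U$ of $M-r+1$ ground-truth labels is omitted, and some set $V$ of $k-r+1$ other labels is predicted. Hence $\max_U tz'_u\le\min_V tz'_v$.

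Averaging over the $j$ labels of $U$ with the largest $\hat n_u$ shows that $\max_U tz'_u$ is at least the $j$th term on the left of (4). Averaging over the $j$ labels of $V$ with the smallest $n_v$ shows that $\min_V tz'_v$ is at most the $j$th term on the right. This contradicts (4). $\square$

## B Lemmas for the Lower Bounds

For a set $W$ of $q$ labels, let $E_W=\{y\in\mathbb R^W:\sum_l y_l=0\}$. Write $\operatorname{sp}(y)=\max_l y_l-\min_l y_l$, and let $\mathbf 1_A$ be the indicator vector of $A$.

**Lemma 1.** *Let $1\le\kappa<q$, $a>0$, and $K=\{y\in E_W:\operatorname{sp}(y)\le3a\}$. Suppose each $y\in K$ is assigned a random $\kappa$-set $Y\subseteq W$ such that $f(y)=\mathbb E\mathbf 1_Y$ is continuous in $y$. Suppose also that, whenever $y_l-y_{l'}>a$, the event $l'\in Y$ implies $l\in Y$. Then $f(K)$ contains a neighborhood of $\frac\kappa q\mathbf 1$ in $\frac\kappa q\mathbf 1+E_W$.*

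*Proof.* Put $g=f-\frac\kappa q\mathbf 1$. We first show that $g(y)+\lambda y\ne0$ for all $y\in\partial K$ and $\lambda\ge0$. Suppose equality holds, and let $l$ and $l'$ index a largest and a smallest coordinate of $y$. The hypothesis gives $g_l(y)\ge g_{l'}(y)$, so $\lambda=0$. All labels then have the same probability of lying in $Y$.

It follows that two labels whose coordinates differ by more than $a$ are almost surely both in $Y$ or both outside it. This applies to $l$ and $l'$. It also applies to every other label paired with $l$ or with $l'$, because $y_l-y_{l'}=3a$. Thus $Y$ is $\emptyset$ or $W$, a contradiction.

The set $\{g(y)+\lambda y:y\in\partial K,\ \lambda\ge0\}$ is closed, so it misses a neighborhood of $0$ in $E_W$. Suppose a point $p$ of this neighborhood is not a value of $g$. Then

$$y\mapsto\frac{3a\,(p-g(y))}{\operatorname{sp}(p-g(y))}$$

maps $K$ continuously into $\partial K$. By Brouwer's theorem it has a fixed point $y$. This gives $p=g(y)+\lambda y$ with $\lambda>0$, a contradiction. $\square$

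The next lemma confines the competition to $W$.

**Lemma 2.** *Let $I,W,O$ be disjoint sets of labels with union $U$, where $|I|<k<|I|+|W|$ and $|U|\ge2k_b$. Let $\rho>D$ be an integer, and let $N\ge11\rho|U|/k_b$. There is an integer vector $\mathbf n^0$, whose entries on $W$ differ by at most $1$, with the following properties. For every integer vector $y$ supported on $U$ with $\sum_l y_l=0$ and $\|y\|_\infty\le\rho$:*

*(i) every list of at most $\rho$ ballots inside $U$ extends to a profile with frequencies $\mathbf n^0+y$;*

*(ii) on every profile with these frequencies, a rule with slack at most $D$ predicts $I$ together with a subset of $W$.*

*Proof.* Let $\nu=\lfloor(Nk_b-4\rho(|I|-|O|))/|U|\rfloor$. Then $6\rho\le\nu\le N/2+4\rho$. Set $\mathbf n^0$ to $\nu+4\rho$ on $I$, to $\nu$ on $W$, to $\nu-4\rho$ on $O$, and to $0$ elsewhere. Add $1$ to fewer than $|U|$ of the entries on $U$, so that the total is $Nk_b$. Since $N\ge22\rho$, the entries of $\mathbf n^0+y$ on $U$ lie in $[\rho,N-\rho]$.

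For (i), subtract the $r\le\rho$ listed ballots. The remaining entries lie in $[0,N-r]$ and sum to $(N-r)k_b$. Write the labels in order, each repeated as often as its entry, and deal this sequence cyclically into $N-r$ ballots. This is the wrap-around rule of McNaughton (1959). Each ballot receives $k_b$ distinct labels.

For (ii), every frequency on $I$ exceeds every frequency on $W$ by at least $2\rho-1>D$. Likewise, every frequency on $W$ exceeds every frequency outside $I\cup W$ by more than $D$. Since $|I|<k<|I|+|W|$, omitting a label of $I$ or predicting a label outside $I\cup W$ would violate (1). $\square$

Let $\Lambda=\{x\in\mathbb Z^q:\sum_i x_i=0\}$. For $\xi$ in the real span of $\Lambda$, define the *cell*

$$X_\xi=\{x\in\Lambda:\|x-\xi\|_\infty<1\}.$$

A cell is non-empty, because $\xi$ can be rounded without changing its sum. On a cell, each coordinate takes at most two values, and they are consecutive.

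**Lemma 3.** *Let $1\le\kappa<q$. Let $\Phi$ be a linear isomorphism from the span of $\Lambda$ onto $E_W$ with $\|\Phi\xi\|_\infty\le\gamma\|\xi\|_\infty$, and put $a=D+1+2\gamma$. Suppose a $\kappa$-set $Y(x)\subseteq W$ is given for every $x\in\Lambda$ with $\|\Phi x\|_\infty\le3a+\gamma$, and that*

$$(\Phi x)_l-(\Phi x)_{l'}\le D+1\qquad\text{for }l'\in Y(x),\ l\in W\setminus Y(x).$$

*Then some cell in the domain of $Y$ carries a distribution of full support under which every label of $W$ lies in $Y(x)$ with probability $\kappa/q$. Moreover, two points of this cell satisfy $|Y(x)\setminus Y(x')|>\kappa(1-\kappa/q)$.*

*Proof.* For $y\in K$, let $\xi=\Phi^{-1}y$. Draw $x\in\Lambda$ with probability proportional to $\prod_i\max(0,1-|x_i-\xi_i|)$. This distribution is continuous in $y$, and its support is $X_\xi$. On the support we have $\|\Phi x-y\|_\infty\le\gamma$, so $Y(x)$ is defined. Also, $y_l-y_{l'}>a$ implies $(\Phi x)_l-(\Phi x)_{l'}>D+1$. Lemma 1 now gives the first claim.

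For independent draws $x,x'$ we get $\mathbb E|Y(x)\setminus Y(x')|=\kappa(1-\kappa/q)$. Since $x=x'$ with positive probability, some pair exceeds this mean. $\square$

If $1\le j<q$, the indicator vectors of the $j$-subsets of $W$ span $\mathbb R^W$. Indeed, their differences span $E_W$, and each has non-zero sum. In particular, $\mathbb R^W$ has a basis of ballots when $k_b<q$.

**Lemma 4.** *Let $F$ be symmetric with slack at most $D$, and let $N\ge c_C(D+1)$. Take $I,W$ as in Lemma 2 with $O=\emptyset$, and put $\kappa=k-|I|$. Let $A_1,\dots,A_q\subseteq W$ be ballots whose indicator vectors form a basis. Then there are a cell and a profile $P^0$ with the following properties. For each $x$ in the cell, changing the multiplicity of each $A_i$ in $P^0$ by $x_i$ gives a profile $P(x)$ with $F(P(x))=I\cup Y(x)$. The sets $Y(x)$ satisfy both conclusions of Lemma 3.*

*Proof.* Take $\Phi x=\sum_i x_i\mathbf 1_{A_i}$ and $\gamma=q$. There are finitely many possible bases. Hence some integer $\beta>D$, at most a constant depending on $C$ times $D+1$, bounds $\|x\|_\infty$ whenever $\|\Phi x\|_\infty\le3a+\gamma$.

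Apply Lemma 2 with $\rho=q\beta$. Let $P^0$ have frequencies $\mathbf n^0$ and contain $\beta$ copies of each $A_i$. For $\|x\|_\infty\le\beta$, the profile $P(x)$ exists and has frequencies $\mathbf n^0+\Phi x$, with $\|\Phi x\|_\infty\le\rho$. By Lemma 2(ii), $F(P(x))=I\cup Y(x)$ for a $\kappa$-set $Y(x)\subseteq W$. The entries of $\mathbf n^0$ on $W$ differ by at most $1$, so (1) gives the hypothesis of Lemma 3. $\square$

## C Proof of Theorem 2

**Deriving the lower bound.** Apply Lemma 2 with $|I|=k-k_b$, $|W|=2k_b$, $O=\emptyset$, and $\rho=3D+10$. Its condition on $N$ holds because $|U|\le2k$. For $x\in\Lambda$ with $\|x\|_\infty\le\rho$, let $I\cup Y(x)$ be the prediction at frequencies $\mathbf n^0+x$.

Apply Lemma 3 with $\Phi$ the identity, $\gamma=1$, and $\kappa=k_b$. It gives points $x,x'$ of one cell with $|Y(x)\setminus Y(x')|>k_b/2$.

Write $x'-x=\mathbf 1_S-\mathbf 1_{S'}$, where $S,S'\subseteq W$ are disjoint and have the same size $j\le k_b$. There are $2k_b-2j\ge k_b-j$ other labels in $W$. Hence some ballot $A\subseteq W$ contains $S'$ and avoids $S$. By Lemma 2(i), some profile with frequencies $\mathbf n^0+x$ contains $A$. Replacing $A$ by $(A\setminus S')\cup S$ changes the frequencies to $\mathbf n^0+x'$. This proves (a).

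**Deriving the upper bound.** We use a theorem of Chudnovsky (2000), stated as Theorem 1.3 by Bendersky & Grbić (2023). Suppose that, for every set of at most $2r$ vertices of a finite graph, some vertex has no neighbor in that set. Then the simplicial complex of independent sets is $(r-1)$-connected. (If the graph has an isolated vertex, this complex is a cone.)

Let $s$ be the bound in (b), and let $\Delta=\{y\in[0,1]^C:\sum_l y_l=k\}$. The vertices of $\Delta$ are the $k$-sets. For a face $\Gamma$ of $\Delta$, let $Z_\Gamma$ be the complex whose simplices are the families of vertices of $\Gamma$ with pairwise $|Y'\setminus Y|\le s$.

A vertex of $\Gamma$ selects $k'$ out of $k'+j'$ free labels, where $k'\le k$ and $j'\le C-k$. Suppose $\Gamma$ is not a point. For a fixed vertex $Y$ and a uniformly random vertex $Y'$, the variable $|Y'\setminus Y|$ is hypergeometric with mean

$$\frac{k'j'}{k'+j'}\le k(1-k/C).$$

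By Hoeffding's inequality for sampling without replacement, it exceeds $s$ with probability at most $1/(4C)$. Hence any $2C$ vertices of $\Gamma$ are within distance $s$ of a common vertex. Applying Chudnovsky's theorem to the graph of pairs at distance greater than $s$ shows that $Z_\Gamma$ is $(C-1)$-connected.

Faces have dimension at most $C-1$, and $Z_{\Gamma'}\subseteq Z_\Gamma$ for $\Gamma'\subseteq\Gamma$. Extending over the faces in order of dimension therefore gives a continuous map $g:\Delta\to Z_\Delta$ with $g(\Gamma)\subseteq Z_\Gamma$ for every face $\Gamma$.

Let $D_0$ be a large integer. Given $\mathbf n$, let $y$ be the Euclidean projection of $\mathbf n/D_0$ onto $\Delta$. Our rule predicts a vertex with the largest barycentric weight in $g(y)$, breaking ties in a fixed order.

The projection has the form $y_l=\min(1,\max(0,n_l/D_0-\theta))$ for some $\theta$. If $n_v-n_u>D_0$, then $y_v=1$ or $y_u=0$. The predicted vertex lies in the smallest face containing $y$, so it contains $v$ or omits $u$. The slack is thus at most $D_0$.

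Changing one ballot moves $y$ to a point $y'$ at distance at most $\sqrt C/D_0$. By uniform continuity, we can choose $D_0$, depending only on $C$, so that every barycentric weight changes by less than $1/\binom Ck$. The old prediction has weight at least $1/\binom Ck$ in $g(y)$, so it has positive weight in $g(y')$. The two predictions then lie in a common simplex, and they differ in at most $s$ labels. $\square$

## D Proof of Theorem 3

Apply Lemma 4 with $I=\emptyset$ and $W=[C]$. It gives profiles $P=P(x)$ and $P'=P(x')$ with

$$|F(P)\setminus F(P')|>k-k^2/C.$$

After reordering, they differ in $\|x-x'\|_1/2\le C/2$ positions.

Take a dataset of $n$ distinct examples, and modify its first example into a new one. Index the positions of the profiles by $[n]^m$. There are $n^m-(n-1)^m\ge C/2$ index lists that contain the index $1$. Since $F$ is symmetric, we may assume that $P$ and $P'$ differ only at such positions.

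Define the training algorithm on the subsamples of the two datasets so that the ballots at $\mathbf x$ form $P$ and $P'$, respectively. This is consistent, because a subsample common to both datasets avoids the index $1$, and the profiles agree there. Finally, set $L(\mathbf x)=F(P)$. $\square$

## E Proof of Theorem 4

Both claims are trivial if $D\ge C$. Otherwise, enlarging $c_C$ lets us assume that $N$ is large enough for each application of Lemmas 2 and 4 below.

**Rules with jump one.** Put $\kappa=\min(k,C-k)$, so that $\kappa\ge k_b\ge2$. Take $|I|=k-\kappa$ and $|W|=2\kappa$, and fix distinct labels $u,w\in W$.

Choose $(k_b-1)$-subsets $B_1,\dots,B_{2\kappa-2}$ of $W\setminus\{u,w\}$ with linearly independent indicator vectors. Put $A_i=B_i\cup\{u\}$ for $i<\kappa$, and $A_i=B_i\cup\{w\}$ for $\kappa\le i\le2\kappa-2$. Complete these ballots to a basis with two more ballots inside $W$, and apply Lemma 4.

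For $x,x'$ in the resulting cell, the profiles $P(x)$ and $P(x')$ differ in $\|x-x'\|_2^2/2$ ballots after reordering. Since the jump is at most $1$,

$$\|\mathbf 1_{Y(x)}-\mathbf 1_{Y(x')}\|_2^2\le\|x-x'\|_2^2. \tag{6}$$

Draw $x$ and $x'$ independently. Every label of $W$ is predicted with probability $1/2$, so the left side of (6) has mean $\kappa$. The right side has mean

$$\sum_{i=1}^{2\kappa}2p_i(1-p_i)\le\kappa,\qquad\text{where }p_i=\Pr(x_i>\lfloor\xi_i\rfloor).$$

Hence every $p_i$ equals $1/2$. Since the distribution has full support, (6) is an equality for every pair in the cell.

The cell therefore consists of the points $\lfloor\xi\rfloor+\mathbf 1_S$ with $|S|=\kappa$. Write $Y(S)$ for the corresponding set. The map $S\mapsto Y(S)$ is an isometry from the $\kappa$-subsets of $[2\kappa]$ to those of $W$, so it is a bijection.

Let $\delta(S)$ be the value of $n_u-n_w$ in the profile indexed by $S$. One exchange in $S$ changes $\delta$ by at most $2$. For

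$$S_1=\{1,\dots,\kappa-1\}\cup\{2\kappa\},\qquad S_2=\{\kappa,\dots,2\kappa-2\}\cup\{2\kappa\},$$

we have $\delta(S_1)-\delta(S_2)=2\kappa-2$.

Some $\kappa$-set within one exchange of $Y(S_1)$ contains $w$ and omits $u$. Its preimage $S$ is within one exchange of $S_1$, and (1) gives $\delta(S)\le D$. Thus $\delta(S_1)\le D+2$. Exchanging the roles of $u$ and $w$ gives $\delta(S_2)\ge-D-2$. Hence $2\kappa-2\le2D+4$, which proves (a).

**Anchored rules.** We find a path of profiles along which $u$ must enter the prediction, although every step is already used to change another label.

Take $I=\emptyset$, $|O|=k_b$, and $W=\{u\}\cup V$, where $b=|V|=C-k_b-1\ge k$. Let $A_0=O$. For $v\in V$, obtain $A_v$ from $A_0$ by replacing two fixed labels with $u$ and $v$. Put $\beta=3D+11$, and apply Lemma 2 with $\rho=2b\beta$. Choose a profile with frequencies $\mathbf n^0$ that contains $\beta$ copies of each $A_v$ and $b\beta$ copies of $A_0$.

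For $x\in\mathbb Z^V$ with $\|x\|_\infty\le\beta$, write $\sigma(x)=\sum_v x_v$. Change the multiplicity of each $A_v$ by $x_v$, and that of $A_0$ by $-\sigma(x)$. The resulting profile has $n_v=n^0_v+x_v$ and $n_u=n^0_u+\sigma(x)$. Denote its prediction by $F(x)$. By Lemma 2, $F(x)\subseteq W$.

For $\|x\|_\infty\le\beta-1$, define a $(k-1)$-set $\chi(x)\subseteq V$ as follows.

1. If $u\in F(x)$, let $\chi(x)=F(x)\setminus\{u\}$.
2. If $u\notin F(x)$ but $u\in F(x+e_v)$ for some $v$, let $\chi(x)=F(x+e_v)\setminus\{u\}$.
3. Otherwise, let $\chi(x)$ consist of $k-1$ labels with the largest $x_v$.

The second case does not depend on $v$. Indeed, each profile $x+e_v$ arises, up to order, by replacing the same copy of $A_0$. The $k-1$ labels anchored for that copy lie in $F(x)$, so they exclude $u$. They also lie in $F(x+e_v)$, so they form $F(x+e_v)\setminus\{u\}$. Consequently,

$$u\notin F(x)\ \text{ and }\ u\in F(x+e_v)\quad\Longrightarrow\quad\chi(x)=\chi(x+e_v). \tag{7}$$

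In all three cases, we also have

$$x_v-x_{v'}\le D+2\qquad\text{for }v'\in\chi(x),\ v\in V\setminus\chi(x). \tag{8}$$

In the first two cases this follows from (1), and in the third it holds by definition.

Consider the chains $x^0,\dots,x^{b-1}$ in $\mathbb Z^V$ whose steps are distinct unit vectors $e_v$ and which start at $\sigma(x^0)=-\lfloor(b-1)/2\rfloor$. Their orthogonal projections onto $E_V$ are the maximal simplices of the standard triangulation cut out by the hyperplanes $y_v-y_{v'}\in\mathbb Z$. Each vertex of this triangulation has exactly one lift with $\sigma$ in this range of $b$ consecutive values. On each simplex, every difference $y_v-y_{v'}$ varies by at most $1$.

Take $a=D+3$ and $K\subseteq E_V$ as in Lemma 1. If a simplex meets $K$, its lifted vertices satisfy $\operatorname{sp}(x)\le3D+10$ and $|\sigma(x)|\le b/2$. Being integral, they satisfy $\|x\|_\infty\le3D+10$, so $\chi$ is defined on them.

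Assign to $y\in K$ the random set $\chi(x)$, where the vertex $x$ is drawn according to the barycentric coordinates of $y$. By (8), Lemma 1 applies with $\kappa=k-1$. The image of $K$ thus has non-empty interior in a space of dimension $b-1$. Only finitely many simplices meet $K$, so on one of them the vectors $\mathbf 1_{\chi(x^0)},\dots,\mathbf 1_{\chi(x^{b-1})}$ are affinely independent. In particular, they are distinct.

Suppose $\lfloor(b-1)/2\rfloor\ge4D+12$. At $x^0$, every $v\in V$ has

$$n_v-n_u\ge-(3D+10)+(4D+12)-1>D.$$

Since $b\ge k$, this forces $u\notin F(x^0)$. At $x^{b-1}$, we likewise have $n_u-n_v>D$ for every $v\in V$, so $u\in F(x^{b-1})$. Hence $u$ enters at some step of the chain. By (7), $\chi$ does not change at that step, a contradiction.

Therefore $b\le8D+24$. Substituting $b=C-k_b-1$ proves (b). $\square$
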